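\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
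\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\begin{document}

\title{Exponentially small convergence orders for\\
gradient descent optimization methods in the\\
training of deep neural networks with surplus neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ibragimov and Jentzen proved that, for suitably decaying learning rates, bounded trajectories of Adam and many other deterministic gradient descent (GD) optimization methods converge in the training of deep neural networks (DNNs) with analytic activations. If $t_n$ is the accumulated learning rate, their bounds are $O(t_n^{-1})$ for the loss and $O(t_n^{-1/\rho})$ for the parameters, with an unspecified number $\rho$. We show that $\rho$ must be allowed to grow exponentially with the depth, even for generic input data. We consider softplus or Gaussian error linear unit (GELU) networks with scalar output, the mean squared error, at least as many data points as parameters, and noise-free labels from a target network of the same depth. Each hidden layer of the trained network has at least two neurons more than the corresponding layer of the target, and $K$ is the product of these surplus numbers. For almost every target and almost all inputs we construct a non-empty open set of initial values from which the optimizer converges to a global minimizer, with parameter error of exact order $t_n^{-1/(2K-2)}$ and loss of exact order $t_n^{-K/(K-1)}$. Hence $\rho\ge 2K-2$, and the order $1$ for the loss can be improved by at most $1/(K-1)$. For constant labels and hidden widths at least two, the same holds for every non-polynomial analytic activation, with $K$ the product of the hidden widths.
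\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\emph{Deep neural networks} (DNNs) are usually trained by accelerated or adaptive versions of \emph{gradient descent} (GD). Ibragimov \& Jentzen \cite{IJ} introduced a \emph{unified gradient descent} (UGD) recursion which contains
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item\label{opt:first} standard GD, momentum, and Nesterov accelerated gradient (NAG),
\item\label{opt:second} RMSprop, Adam, Adamax, AdaBelief, AMSGrad, and Yogi, and
\item\label{opt:last} Nadam, Nadamax, and Adan.
\end{enumerate}
Let $\cL$ be the training loss of a DNN with an analytic activation and let the learning rates be of order $n^{-\nu}$, where $\nu\in(3/4,1]$. They proved that for every bounded trajectory $(\Theta_n)_{n\in\N_0}$ of these optimizers there are a critical point $\vartheta$ and a number $\rho\in(0,\infty)$ such that for all $n\in\N$
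\begin{equation}\label{eq:IJ}
\textstyle \abs{\cL(\Theta_n)-\cL(\vartheta)}+\norm{\Theta_n-\vartheta}^{\rho}\le \rho\, t_n^{-1},
\qquad\text{where}\qquad t_n=\sum_{j=1}^n j^{-\nu}
\end{equation}
(see \cite[Theorem~1.1, Corollary~1.2, and Section~4]{IJ}). The number $\rho$ comes from a \emph{Kurdyka-{\L}ojasiewicz} (KL) inequality and is not quantified. One may hope to improve \eqref{eq:IJ} by bounding $\rho$ by a constant, or by a polynomial in the size of the network, at least after excluding exceptional input data and a null set of initial values.

In this work we show that this is impossible. We compute the exact convergence orders on an open set of initial values when the labels come from a narrower network. The orders are determined by the \emph{product}, over the hidden layers, of the numbers of surplus neurons.

\subsection{Main result: Exact convergence orders for GD optimizers}

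For $L\ge2$, widths $\ell_0,\dots,\ell_L\in\N$, and an activation $\sigma\colon\R\to\R$, a parameter vector $\theta\in\R^{\fd}$, $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$, consists of weights $\mathsf W_k\in\R^{\ell_k\times\ell_{k-1}}$ and biases $\mathsf b_k\in\R^{\ell_k}$. Its realization is $\cN_\theta(x)=\mathsf z^L$, where
\[
\mathsf z^1=\mathsf W_1x+\mathsf b_1,\qquad \mathsf z^{k+1}=\mathsf W_{k+1}\sigma(\mathsf z^k)+\mathsf b_{k+1},
\]
and $\sigma$ acts componentwise. The softplus activation is $\sigma(t)=\ln(1+e^t)$. The GELU activation is $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function.

We use the recursion of \cite[Theorem~1.1]{IJ}, with the additional requirement that the perturbation $\mu_n$ is controlled by the momentum and the gradient. The optimizers in \ref{opt:first}--\ref{opt:last} meet this requirement (see Lemma~\ref{lem:optimizers}).

\begin{definition}[Admissible UGD methods]\label{def:UGD}
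Let $\cL\in C^1(\R^\fd,\R)$, $\alpha\in[0,1)$, $\nu\in(0,1]$. An admissible UGD method assigns to every $\Theta_0\in\R^\fd$ a sequence $(\Theta_n,\m_n)_{n\in\N_0}$ with $\m_0=0$ and
\begin{gather*}
\m_n=\alpha\m_{n-1}+(1-\alpha)\bigl[\nabla\cL(\Theta_{n-1})+n^{-\nu}\mu_n\bigr],\\
\Theta_n=\Theta_{n-1}-n^{-\nu}\bbA_n\bigl[p_n\m_n+(1-p_n)\nabla\cL(\Theta_{n-1})\bigr].
\end{gather*}
Here the symmetric matrices $\bbA_n$, the numbers $p_n$, and the vectors $\mu_n$ may depend on $\Theta_0$. For every bounded set $\cK\subseteq\R^\fd$ there must be $\kappa\ge1$ such that, whenever $\Theta_0,\dots,\Theta_{n-1}\in\cK$, the eigenvalues of $\bbA_n$ lie in $[\kappa^{-1},\kappa]$, $\abs{p_n}\le\kappa$, and $\norm{\mu_n}\le\kappa(\norm{\m_{n-1}}+\norm{\nabla\cL(\Theta_{n-1})})$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $L\ge2$, $\ell_0,\dots,\ell_L\in\N$ with $\ell_L=1$, let $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$, and let $M\ge\fd$ be an integer. Let $\sigma$, $\ell^*_1,\dots,\ell^*_{L-1}\in\N_0$, and $\cT\colon\R^{\ell_0}\to\R$ satisfy $\ell_k-\ell_k^*\ge2$ for all $1\le k<L$ and one of the following two assumptions.
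\begin{enumerate}[label=(\alph*)]
\item\label{case:a} The activation $\sigma$ is softplus or GELU, all $\ell^*_k$ are positive, and $\cT$ is the realization of a network with activation $\sigma$ and widths $\ell_0,\ell_1^*,\dots,\ell_{L-1}^*,1$ whose parameter vector lies outside the Lebesgue null set of Lemma~\ref{lem:target}.
\item\label{case:b} The activation $\sigma$ is analytic and not a polynomial, all $\ell_k^*$ are zero, and $\cT$ is constant.
\end{enumerate}
Let
\[
\textstyle K=\prod_{k=1}^{L-1}(\ell_k-\ell_k^*).
\]
Then for all $(x_1,\dots,x_M)\in(\R^{\ell_0})^M$ outside a closed Lebesgue null set the loss
\begin{equation}\label{eq:loss}
\textstyle \cL(\theta)=\frac1M\sum_{m=1}^M\abs{\cN_\theta(x_m)-\cT(x_m)}^2
\end{equation}
has the following property. For every admissible UGD method there is a non-empty open set $U\subseteq\R^\fd$ such that for every $\Theta_0\in U$ there are $\vartheta\in\cL^{-1}(\{0\})$ and $C\ge1$ which satisfy for all $n\in\N$
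\begin{equation}\label{eq:rates}
C^{-1}\le t_n^{1/(2K-2)}\,\norm{\Theta_n-\vartheta}\le C
\qquad\text{and}\qquad
C^{-1}\le t_n^{K/(K-1)}\,\cL(\Theta_n)\le C.
\end{equation}
Moreover, if $a\in(0,1)$ and $\cL^a\le C'\norm{\nabla\cL}$ near $\vartheta$ for some $C'$, then $a\ge1-\frac1{2K}$.
\end{theorem}

Boundedness of the trajectory is a conclusion of Theorem~\ref{thm:main}. The number of data points need only reach $\fd$, which for deep networks is far smaller than $K$. Since $U$ is open, \eqref{eq:rates} occurs with positive probability under every random initialization with a positive density. We do not estimate this probability, and we do not claim that the orders in \eqref{eq:rates} are the slowest that occur.

\subsection{Application of the main result: Lower bounds for Adam training DNNs}

The next result is formulated for the optimizer of \cite[Corollary~1.2]{IJ}.

\begin{cor}[Adam]\label{cor:Adam}
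Let $K$ and $\cL$ be as in Theorem~\ref{thm:main}, with inputs outside the null set of that theorem. Let $\alpha,\beta\in[0,1)$, $\eps>0$, $\nu\in(0,1]$, and let $(\gamma_n)_{n\in\N}$ satisfy $0<\inf_n\gamma_nn^\nu\le\sup_n\gamma_nn^\nu<\infty$. For $\Theta_0\in\R^\fd$ let $\m_0=\bbM_0=0$ and, for $n\in\N$ and $1\le i\le\fd$,
\begin{gather*}
\m_n=\alpha\m_{n-1}+(1-\alpha)\nabla\cL(\Theta_{n-1}),\qquad
\bbM_n^i=\beta\bbM_{n-1}^i+(1-\beta)\abs{\partial_i\cL(\Theta_{n-1})}^2,\\
\textstyle\Theta_n^i=\Theta_{n-1}^i-\gamma_n\,\frac{\m_n^i}{1-\alpha^n}\Bigl[\eps+\bigl(\frac{\bbM_n^i}{1-\beta^n}\bigr)^{1/2}\Bigr]^{-1}.
\end{gather*}
Then for all $\Theta_0$ in a non-empty open set the trajectory converges to a global minimizer, it satisfies \eqref{eq:rates}, and every $\rho$ for which \eqref{eq:IJ} holds satisfies
\[
\rho\ge 2K-2\ge 2^L-2.
\]
\end{cor}

For example, five hidden layers with ten surplus neurons each force $\rho\ge199\,998$. Corollary~\ref{cor:Adam} also shows that the factor $t_n^{-1}$ in the loss bound in \eqref{eq:IJ} cannot be replaced by $t_n^{-s}$ with $s>1+\frac1{K-1}$. In this sense the loss bound of \cite{IJ} is optimal up to a gap in the exponent which is exponentially small in the depth.

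\subsection{Literature overview}

\subsubsection*{Convergence rates and KL exponents}

For convergence of descent methods under KL inequalities, and for upper bounds in terms of a given KL exponent, we refer to \cite{AMA,AB,BB,DK,QMLM} and to \cite{IJ}. Such bounds leave open how large the exponent is for a DNN and whether a trajectory attains it. For specially designed polynomials, {\L}ojasiewicz exponents can be exponentially large in the dimension \cite{Kollar}. For linear networks and matrix factorization, KL exponents are computed in Josz \& Ouyang \cite{JO}. Elhishi, Roux, \& d'Aspremont \cite{ERA} obtain the sharp worst-case exponent $1-\frac1{2L}$ at the exact solutions of least squares matrix factorization with $L$ factors. In Theorem~\ref{thm:main} the number $L$ is replaced by $K\ge2^{L-1}$, and the corresponding rates are attained on an open set.

\subsubsection*{Slow convergence caused by surplus neurons}

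The closest lower bounds that we know concern shallow models. Xu \& Du \cite{XD} prove that the population loss decays like $n^{-3}$ when several ReLU neurons learn a single one. Xiong, Ding, \& Du \cite{XDD} prove a lower bound of order $n^{-2}$ for over-parameterized symmetric matrix sensing. Richert, Worschech, \& Rosenow \cite{RWR} find power laws for soft committee machines with surplus neurons. We are not aware of an earlier lower bound for the training of DNNs with generic inputs in which the convergence order decays exponentially with the depth.

\subsubsection*{Origin of the tools}

Cancelling low-order Taylor coefficients by means of surplus components is a standard device for finite mixtures \cite{HK}. It also appears in singular learning theory \cite{Watanabe}, where losses are compared through ideals of analytic functions. Lemma~\ref{lem:data} combines the dimension count of Sontag \cite{Sontag} with the idea of a reduction of an ideal \cite{NR}. Controlling a trajectory by the quotient of the objective and a power of a distance is an idea of Kurdyka, Mostowski, \& Parusi\'nski \cite{KMP}, and the length estimate in Lemma~\ref{lem:band} is of the kind used in \cite{Kurdyka}. The energy in Lemma~\ref{lem:energy} is a variant of the usual Lyapunov functions for momentum methods (cf.\ \cite{BB}). Open sets of slow solutions of dissipative evolution equations are constructed in \cite{GGH}.

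\subsection{Structure of this article}

In Section~\ref{sec:dynamics} we define valleys of order $K$ of an analytic function and show that they lead to \eqref{eq:rates} (Theorem~\ref{thm:dynamics}). In Section~\ref{sec:dnn} we construct such a valley for the loss \eqref{eq:loss} (Theorem~\ref{thm:valley}) and deduce Theorem~\ref{thm:main}. In Section~\ref{sec:optimizers} we treat the optimizers \ref{opt:first}--\ref{opt:last} and prove Corollary~\ref{cor:Adam}.

Throughout, $c$ and $C$ denote positive constants which may change from line to line. The \emph{order} of an analytic function of one variable is its order of vanishing at $0$.

\section{Exact convergence orders for GD optimization methods in valleys}
\label{sec:dynamics}

In this section the objective is a general analytic function. The main result, Theorem~\ref{thm:dynamics}, says that a valley traps an open set of trajectories and determines their speed.

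\subsection{Valleys of analytic functions}

\begin{definition}[Valleys]\label{def:valley}
Let $\cL\colon\R^\fd\to[0,\infty)$ be analytic and let $K\ge2$ be an integer. We say that $\cL$ has a valley of order $K$ at $\theta^*$ if there are local analytic coordinates $(\eta,v,\xi)$ centered at $\theta^*$, with $v$ of positive dimension, and $\delta\in(0,1)$, $C_1\ge1$ such that, with $r=\norm v$, the following holds on
\[
\cC=\{\norm\eta\le\delta,\ 0<r\le\delta,\ \norm\xi\le\delta r\}.
\]
\begin{enumerate}[label=(V\arabic*),itemsep=0pt]
\item\label{V1} If $\xi=0$, then $\cL\le C_1r^{2K}$.
\item\label{V2} It holds that $\cL\ge C_1^{-1}r^{2K}$.
\item\label{V3} For every $\Lambda>0$ there is $C_\Lambda$ such that $\cL\le\Lambda r^{2K}$ implies $\norm\xi\le C_\Lambda r^2$.
\end{enumerate}
\end{definition}

We decrease $\delta$ so that the closure of $\cC$ lies in the interior of a closed ball $\cK$ inside the domain of the coordinates. On $\cK$ the coordinates are bi-Lipschitz. The symbol $\nabla$ always refers to the original variable $\theta$.

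\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an}}$, which contains all analytic functions restricted to compact boxes. We use the following standard facts \cite{vdD,vdDM}.
\begin{itemize}[itemsep=0pt]
\item A definable subset of $\R$ is a finite union of points and intervals.
\item A definable surjection has a definable section.
\item For a definable family of maps from subsets of $\R$ to $\R^n$ there is a number $N_0$ such that each domain splits into at most $N_0$ points and open intervals, and on each of these intervals all components of the map are $C^1$ and monotone.
\item Projections do not increase the dimension of a definable set. If all fibers of a projection have dimension at most $j$, it lowers the dimension by at most $j$. Every non-empty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
\end{itemize}
We also use the inequality of Bochnak \& {\L}ojasiewicz \cite{BL}: if $g$ is analytic near $0\in\R^n$ and $g(0)=0$, then $\norm u\norm{\nabla g(u)}\ge\frac12\abs{g(u)}$ for all $u$ near $0$.

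The next lemma provides a barrier. It gives a range of values of $\cL/r^{2K}$ on which the gradient is large.

\begin{lemma}\label{lem:band}
Let $\cL$ have a valley of order $K$. Then there is $c>0$ with the following property. For all $Q,\Lambda_0>0$ there are $\Lambda\ge\Lambda_0$, $\bar r\in(0,\delta)$, and an open ball $P\subseteq\{\norm\eta<\delta\}$ such that all points of $\cC$ with $\eta\in P$ and $r<\bar r$ satisfy
\begin{gather}
r\norm{\nabla\cL}\ge c\,\cL\qquad\text{and}\label{eq:BL}\\
\Lambda<\cL/r^{2K}<5\Lambda\quad\Longrightarrow\quad r\norm{\nabla\cL}\ge Q\,\cL.\label{eq:band}
\end{gather}
\end{lemma}

\begin{proof}
First fix $\eta$ with $\norm\eta\le\delta$. By \ref{V1}, the function $(v,\xi)\mapsto\cL(\eta,v,\xi)$ vanishes at $0$. On $\cC$ we have $\norm{(v,\xi)}\le2r$. The Bochnak-{\L}ojasiewicz inequality therefore gives \eqref{eq:BL} for all sufficiently small $r$, with a constant $c$ which depends only on the coordinates.

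For $0<r\le\delta$ let $\cS_r\subseteq(0,\infty)$ be the set of values of $\cL/r^{2K}$ at the points $(\eta,v,\xi)\in\cC$ with $\norm v=r$ and $r\norm{\nabla\cL}<Q\cL$. For every $\lambda\in\cS_r$ choose such a point with $\cL/r^{2K}=\lambda$, definably in $(r,\lambda)$. Then $\cS_r$ splits into at most $N_0$ points and intervals, with $N_0$ independent of $r$, such that on each interval the coordinates of the chosen point are monotone $C^1$ functions of $\lambda$. The resulting arcs have length at most $Cr$. Along them $\norm{\nabla\ln\cL}\le Q/r$, so $\ln\lambda$ varies by at most $CQ$ on each interval. Hence there is $N_1$, independent of $r$, such that $\cS_r$ meets at most $N_1$ of the intervals $(5^i,5^{i+1})$, $i\in\N$.

For each $i$, the set of all $r$ for which $\cS_r$ meets $(5^i,5^{i+1})$ is definable. It thus contains either all sufficiently small $r$ or no sufficiently small $r$. The first alternative occurs for at most $N_1$ indices $i$. Consequently, there are $i,j\in\N$ with $5^i\ge\Lambda_0$ and $1/j<\delta$ such that \eqref{eq:BL} and \eqref{eq:band} hold for our fixed $\eta$ with $\Lambda=5^i$ and $\bar r=1/j$.

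For given $(i,j)$ the set of all $\eta$ with this property is closed, because a violation of \eqref{eq:BL} or \eqref{eq:band} persists under small changes of $\eta$. These countably many sets cover $\{\norm\eta\le\delta\}$. By Baire's theorem one of them contains an open ball.
\end{proof}

\subsection{Energy estimates for UGD}

For a trajectory of an admissible UGD method we write
\[
g_n=\nabla\cL(\Theta_n),\qquad e_n=\m_n-g_n,\qquad S_n=\norm{g_n}+\norm{e_n},\qquad \Delta_n=\Theta_n-\Theta_{n-1}.
\]

\begin{lemma}\label{lem:energy}
Let $\cL\in C^2(\R^\fd,[0,\infty))$, let $\cK$ be a closed ball, and consider an admissible UGD method. Then there are $B,C,c,c_1>0$ and $N\in\N$, independent of $\Theta_0$, such that the energy
\[
E_n=\cL(\Theta_n)+B(n+1)^{-\nu}\norm{e_n}^2
\]
has the following properties. If $\Theta_0,\dots,\Theta_{n-1}\in\cK$, then
\begin{equation}\label{eq:step}
\norm{\Delta_n}\le Cn^{-\nu}S_{n-1}\qquad\text{and}\qquad\norm{\Delta_n}\le C\sqrt{E_{n-1}}.
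\end{equation}
If also $\Theta_n\in\cK$, then $S_n\le CS_{n-1}$ and, in the case $n>N$,
\begin{equation}\label{eq:energy}
E_{n-1}-E_n\ge c\,n^{-\nu}S_{n-1}^2\ge c_1S_{n-1}\norm{\Delta_n}.
\end{equation}
\end{lemma}

\begin{proof}
Write $h=n^{-\nu}\le1$, $g=g_{n-1}$, $e=e_{n-1}$, $S=S_{n-1}$. Definition~\ref{def:UGD} gives $\norm{\mu_n}\le2\kappa S$ and
\begin{equation}\label{eq:rewrite}
\m_n-g=\alpha e+(1-\alpha)h\mu_n,\qquad \Delta_n=-h\bbA_n[g+p_n(\m_n-g)].
\end{equation}
This proves the first bound in \eqref{eq:step}. Since $\cL$ is non-negative and $C^2$, we have $\norm{\nabla\cL}\le C\sqrt{\cL}$ on $\cK$. For any fixed $B>0$ it follows that $hS\le C\sqrt{E_{n-1}}$, which proves the second bound.

Now let $\Theta_n\in\cK$. As $\nabla\cL$ is Lipschitz on $\cK$, \eqref{eq:rewrite} yields $\norm{g_n-g}\le ChS$ and $\norm{e_n}\le\alpha\norm e+ChS$. Hence $S_n\le CS$ and, by convexity of the square,
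\[
\norm{e_n}^2\le\alpha\norm e^2+Ch^2S^2.
\]
Taylor's formula, \eqref{eq:rewrite}, and Young's inequality give a constant $C_0$ such that
\[
\cL(\Theta_n)-\cL(\Theta_{n-1})\le-\tfrac h\kappa\norm g^2+Ch\norm g\norm e+Ch^2S^2
\le-\tfrac h{2\kappa}\norm g^2+C_0h\norm e^2+Ch^2S^2.
\]
Put $B=(C_0+1)/(1-\alpha)$. Since $(n+1)^{-\nu}\le h$, we obtain
\[
E_n-E_{n-1}\le-\tfrac h{2\kappa}\norm g^2-h\norm e^2+Ch^2S^2\le-\bigl(\tfrac1{4\kappa}-Ch\bigr)hS^2.
\]
Together with \eqref{eq:step} this proves \eqref{eq:energy} for all large $n$.
\end{proof}

\subsection{UGD applied to functions with a valley}

We now combine Lemmas~\ref{lem:band} and~\ref{lem:energy}.

\begin{theorem}\label{thm:dynamics}
Let $\cL$ have a valley of order $K$ and consider an admissible UGD method. Then there is a non-empty open set $U\subseteq\R^\fd$ such that for every $\Theta_0\in U$ there are $\vartheta\in\cL^{-1}(\{0\})$ and $C\ge1$ for which \eqref{eq:rates} holds for all $n\in\N$. If $a\in(0,1)$ and $\cL^a\le C'\norm{\nabla\cL}$ near $\vartheta$ for some $C'$, then $a\ge1-\frac1{2K}$.
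\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:energy} to the ball $\cK$ fixed after Definition~\ref{def:valley}. We write $\eta_n,r_n,\xi_n$ for the values of $\eta,r,\xi$ at $\Theta_n$, and $C_2$ for a Lipschitz constant of $r$ on $\cK$.

\emph{Step 1: The first $N$ steps and the choice of $U$.}
Let $\Theta_0\in\cC$ satisfy $\cL(\Theta_0)<2C_1r_0^{2K}$ and let $r_0$ be small. Then $S_0=2\norm{g_0}\le Cr_0^K$. By Lemma~\ref{lem:energy} and induction, for all $n\le N$ we have $\Theta_n\in\cK$ and
\begin{equation}\label{eq:initial}
S_n+\norm{\Theta_n-\Theta_0}\le Cr_0^K.
\end{equation}
Taylor's formula then gives $E_N\le Cr_0^{2K}$, and $K\ge2$ gives $r_N\ge r_0/2$. Thus $E_N\le\Lambda_0r_N^{2K}$ with a constant $\Lambda_0$ independent of $\Theta_0$.

Let $\Lambda$, $\bar r$, $P$ be given by Lemma~\ref{lem:band} for this $\Lambda_0$ and for $Q=4KC_2/c_1$. Let $P'$ be the ball with the same center as $P$ and half its radius. For a small $\epsilon>0$ put
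\[
U=\{\eta\in P',\ 0<r<\epsilon,\ \norm\xi<\delta r/2,\ \cL<2C_1r^{2K}\}.
\]
This set is open, and it is non-empty by \ref{V1}. We will decrease $\epsilon$ finitely many times, independently of $n$ and $\Theta_0$. Let $\Theta_0\in U$. By \eqref{eq:initial} we have $\Theta_0,\dots,\Theta_N\in\cC$.

\emph{Step 2: The trajectory stays in the valley.}
We prove by induction that for all $n\ge N$
\begin{equation}\label{eq:trap}
\Theta_n\in\cC,\qquad\eta_n\in P,\qquad r_n<\bar r,\qquad E_n\le4\Lambda r_n^{2K},
\end{equation}
and that for all $n>N$
\begin{equation}\label{eq:length}
S_{n-1}\ge cE_{n-1}^{1-1/(2K)}\qquad\text{and}\qquad\norm{\Delta_n}\le C\bigl(E_{n-1}^{1/(2K)}-E_n^{1/(2K)}\bigr),
\end{equation}
with $c,C$ independent of $n$, $\Theta_0$, and $\epsilon$. Step~1 gives \eqref{eq:trap} for $n=N$. Let $n>N$, assume the claims for all smaller indices, and write $r=r_{n-1}$, $E=E_{n-1}$, $S=S_{n-1}$.

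By \eqref{eq:initial} and \eqref{eq:length} we have $r\le C\epsilon$. By \eqref{eq:step} and \eqref{eq:trap} we have $\norm{\Delta_n}\le C\sqrt\Lambda\,r^2$, and \ref{V3} gives $\norm{\xi_{n-1}}\le C_{4\Lambda}r^2$. For small $\epsilon$ it follows that
\begin{equation}\label{eq:smallstep}
\Theta_n\in\cK,\qquad r_n^{2K}\ge\tfrac34r^{2K},\qquad\norm{\xi_n}\le\delta r_n.
\end{equation}
If $\cL(\Theta_{n-1})<E/2$, then $S\ge\norm{e_{n-1}}\ge\sqrt{E/(2B)}\ge QE/r$, because $\sqrt E/r\le2\sqrt\Lambda\,r$ is small. If $\cL(\Theta_{n-1})\ge E/2$, we use Lemma~\ref{lem:band} instead. In both cases
\begin{equation}\label{eq:slope}
S\ge cE/r,\qquad\text{and}\qquad S\ge QE/(2r)\ \text{ if }\ E>3\Lambda r^{2K}.
\end{equation}
By \ref{V2} we have $r\le CE^{1/(2K)}$, so the first bound in \eqref{eq:length} holds. The second one follows from it, because concavity and \eqref{eq:energy} give
\[
E^{1/(2K)}-E_n^{1/(2K)}\ge\tfrac1{2K}E^{1/(2K)-1}(E-E_n)\ge\tfrac{c_1}{2K}E^{1/(2K)-1}S\norm{\Delta_n}.
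\]
Hence $\norm{\Theta_n-\Theta_0}\le C\epsilon$. Together with \eqref{eq:smallstep} this proves the first three assertions of \eqref{eq:trap}.

If $E\le3\Lambda r^{2K}$, then $E_n\le E\le4\Lambda r_n^{2K}$ by \eqref{eq:smallstep}. Otherwise \eqref{eq:energy}, \eqref{eq:slope}, the choice of $Q$, and Bernoulli's inequality show that
\[
\frac{E_n}{E}\le1-\frac{c_1Q\norm{\Delta_n}}{2r}=1-\frac{2KC_2\norm{\Delta_n}}{r}\le1+2K\,\frac{r_n-r}{r}\le\Bigl(\frac{r_n}{r}\Bigr)^{2K}.
\]
Again $E_n\le4\Lambda r_n^{2K}$, and the induction is complete.

\emph{Step 3: Upper bounds.}
From now on constants may depend on $\Theta_0$. By \eqref{eq:energy} and \eqref{eq:length} we have $0<E_n\le E_{n-1}-cn^{-\nu}E_{n-1}^{2-1/K}$ for $n>N$. By convexity this implies $E_n^{1/K-1}\ge E_{n-1}^{1/K-1}+cn^{-\nu}$. Therefore
\[
\cL(\Theta_n)\le E_n\le Ct_n^{-K/(K-1)}.
\]
By \eqref{eq:length} the trajectory has a limit $\vartheta$, which satisfies $\cL(\vartheta)=0$ and
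\[
\norm{\Theta_n-\vartheta}\le CE_n^{1/(2K)}\le Ct_n^{-1/(2K-2)}.
\]

\emph{Step 4: Lower bounds.}
By \ref{V2} we have $r_n\to0$. Let $n>N$ satisfy $2r_n\le r_N$, and let $j$ be the largest index in $\{N,\dots,n-1\}$ with $r_j\ge2r_n$. Then \eqref{eq:smallstep} gives $r_j\le2r_{j+1}\le4r_n$. The Cauchy-Schwarz inequality, \eqref{eq:step}, \eqref{eq:energy}, and \eqref{eq:trap} yield
\[
r_n^2\le(r_j-r_n)^2\le C\Bigl(\sum_{i=j+1}^ni^{-\nu}S_{i-1}\Bigr)^2\le Ct_n\sum_{i=j+1}^ni^{-\nu}S_{i-1}^2\le Ct_nE_j\le Ct_nr_n^{2K}.
\]
So $r_n\ge ct_n^{-1/(2K-2)}$ for all large $n$, and hence for all $n\in\N$, since every $r_n$ is positive. As $r$ vanishes at $\vartheta$, we have $\norm{\Theta_n-\vartheta}\ge r_n/C_2$. Moreover, $\cL(\Theta_n)\ge r_n^{2K}/C_1$. This proves \eqref{eq:rates}.

Finally, suppose that $\cL^a\le C'\norm{\nabla\cL}$ near $\vartheta$ with $a<1-\frac1{2K}$. We may increase $a$ so that $a>\frac12$. The case distinction before \eqref{eq:slope} gives $S_n\ge cE_n^a$ for large $n$. As in Step~3 we obtain $E_n\le Ct_n^{-1/(2a-1)}$. This contradicts \eqref{eq:rates}, because $\frac1{2a-1}>\frac K{K-1}$.
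\end{proof}

\section{Valleys in the training of DNNs}
\label{sec:dnn}

In this section we show in Theorem~\ref{thm:valley} that the loss \eqref{eq:loss} has a valley of order $K$. Along the valley, the $q$ surplus neurons of a layer compute a scalar function of order $q$. Orders multiply under composition, which gives \ref{V1}. For \ref{V2} and \ref{V3} we have to rule out cancellations of three kinds: those caused by sampling at finitely many points (Subsection~\ref{subsec:data}), those between the surplus neurons and the other neurons (Subsections~\ref{subsec:target} and~\ref{subsec:decoupling}), and those between different layers (Subsection~\ref{subsec:tower}).

\subsection{Ideals of residuals and generic input data}
\label{subsec:data}

Let $\cO$ be the ring of germs of real analytic functions at a point $\theta^*\in\R^\fd$. It is a Noetherian local ring, and we denote its maximal ideal by $\fm$. We record three consequences of basic commutative algebra \cite[Chapters~2 and~10]{AM}.

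\begin{lemma}\label{lem:ideal}
Let $J\subseteq\cO$ be an ideal.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item\label{id:1} The real vector space $J/\fm J$ has finite dimension, and germs in $J$ whose classes span it generate $J$.
\item\label{id:2} Every linear functional on $J$ which vanishes on $\fm J$ is a finite linear combination of Taylor coefficients at $\theta^*$.
\item\label{id:3} If $R\colon\R^\fd\times\R^n\to\R$ is analytic and $R(\cdot,y)\in J$ for all $y$, then all partial derivatives of $R$ with respect to $y$, of any order, have the same property.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~\ref{id:1} is Nakayama's lemma. By the Artin-Rees lemma there is $j$ with $J\cap\fm^j\subseteq\fm J$. A functional as in \ref{id:2} thus factors through the image of $J$ in $\cO/\fm^j$, and it extends to $\cO/\fm^j$. This proves \ref{id:2}. For every $j$, the class of $R(\cdot,y)$ in the finite-dimensional space $\cO/\fm^j$ is a smooth function of $y$ with values in the image of $J$. Hence the derivatives in \ref{id:3} lie in $\bigcap_j(J+\fm^j)$, which equals $J$ by Krull's intersection theorem.
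\end{proof}

The next lemma shows that $\fd$ generic inputs detect the size of the residual.

\begin{lemma}\label{lem:data}
Let $F\colon\R^\fd\times\R^{\ell_0}\to\R$ be analytic and not identically zero, assume $F(\theta^*,\cdot)=0$, let $I\subseteq\cO$ be the ideal generated by the germs $F(\cdot,x)$, $x\in\R^{\ell_0}$, and let $M\ge\fd$. Then for all $(x_1,\dots,x_M)$ outside a closed null set and every $\psi\in I$ there is $C$ such that $\psi^2\le C\sum_{m=1}^MF(\cdot,x_m)^2$ near $\theta^*$.
\end{lemma}

\begin{proof}
Choose points $x^1,\dots,x^n$ such that the classes of $f_j=F(\cdot,x^j)$ form a basis of $I/\fm I$. Then $f_1,\dots,f_n$ generate $I$. Put $f=(f_1,\dots,f_n)$, and let $g(x)\in\R^n$ be the coordinate vector of the class of $F(\cdot,x)$. By Lemma~\ref{lem:ideal}\ref{id:2} the map $g$ is analytic. Its components are linearly independent, since $g(x^j)$ is the $j$-th unit vector. For every fixed $x$ we have
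\begin{equation}\label{eq:firstorder}
F(\theta,x)=\spro{f(\theta),g(x)}+O\bigl(\norm{\theta-\theta^*}\norm{f(\theta)}\bigr)\qquad\text{as }\theta\to\theta^*.
\end{equation}

Let $\Sigma$ be the compact set of accumulation points of $f/\norm f$ at $\theta^*$. Let $A$ be the graph of $f/\norm f$ over $\{\theta\colon\norm{\theta-\theta^*}\le1,\ f(\theta)\ne0\}$. Then $\{\theta^*\}\times\Sigma\subseteq\overline A\setminus A$, so the definable set $\Sigma$ has dimension at most $\fd-1$. Let $Z$ be the closed set of all $(x_1,\dots,x_M)$ for which some $\lambda\in\Sigma$ satisfies $\spro{\lambda,g(x_m)}=0$ for all $m$. For each $\lambda\in\Sigma$ the analytic function $\spro{\lambda,g}$ is not identically zero, so its zero set has dimension at most $\ell_0-1$. The part of $Z$ in any compact box therefore has dimension at most $\fd-1+M(\ell_0-1)<M\ell_0$. Hence $Z$ is a null set.

For $(x_1,\dots,x_M)\notin Z$, compactness and \eqref{eq:firstorder} give $\sum_mF(\cdot,x_m)^2\ge c\norm f^2$ near $\theta^*$. Every $\psi\in I$ satisfies $\abs\psi\le C\norm f$ near $\theta^*$, and the claim follows.
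\end{proof}

\subsection{Generic target networks}
\label{subsec:target}

Consider a target network with widths $\ell_0,\ell^*_1,\dots,\ell^*_{L-1},1$, weights $W_k^*$, biases $b^*_k$, and pre-activations $z_*^k(x)$, so that $\cT=z^L_*$. For $1\le k<L$ put $h^k(x)=\sigma(z^k_*(x))$ and $s^k(x)=\sigma'(z_*^k(x))$. We call the target \emph{non-degenerate} if all its weights are non-zero and the components of
\begin{equation}\label{eq:features}
x,\ h^1(x),\dots,h^{L-1}(x),\ s^1(x),\dots,s^{L-1}(x)
\end{equation}
are algebraically independent functions of $x$ over $\R$. We regard a constant function as a target with empty hidden layers and $\cT=b_L^*$. Such a target is non-degenerate for every $\sigma$.

We use a theorem of Ostrowski \cite{Ostrowski}. Let $\bbF\supseteq\bbC$ be a field of meromorphic functions on a complex domain which is closed under differentiation. If meromorphic functions $u_1,\dots,u_n$ with $u_i'\in\bbF$ are algebraically dependent over $\bbF$, then a non-trivial $\bbC$-linear combination of them lies in $\bbF$.

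\begin{lemma}\label{lem:target}
Let $\sigma$ be softplus or GELU and let $\ell_0,\ell_1^*,\dots,\ell^*_{L-1}\in\N$. Then the parameter vectors of the degenerate targets form a Lebesgue null set.
\end{lemma}

\begin{proof}
Put $\omega_i=\pi^i$. We first show that for every $n$ the $2n$ functions $\sigma(\omega_it)$, $\sigma'(\omega_it)$, $1\le i\le n$, are algebraically independent over $\bbC(t)$. Put $\varphi_i(t)=e^{\omega_it}$ and $u_i(t)=\sigma(\omega_it)$ for softplus, and $\varphi_i(t)=e^{-\omega_i^2t^2/2}$ and $u_i(t)=\Phi(\omega_it)$ for GELU. Over $\bbC(t)$, the functions $\varphi_i,u_i$ generate the same field as the $2n$ functions above. Distinct monomials in the $\varphi_i$ have distinct exponential growth rates as $t\to\infty$, so the $\varphi_i$ are algebraically independent over $\bbC(t)$. The field $\bbF=\bbC(t,\varphi_1,\dots,\varphi_n)$ contains all $u_i'$. By Ostrowski's theorem it suffices to show that $R=\sum_i\lambda_iu_i\in\bbF$ implies $\lambda_1=\dots=\lambda_n=0$.

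For softplus, $R'$ has residue $\lambda_i$ at $\pi\sqrt{-1}/\omega_i$. Since $R\in\bbF$ is meromorphic on $\bbC$, this residue is zero. For GELU, let $\iota$ be the automorphism of $\bbF$ over $\bbC(t)$ which doubles $\varphi_i$ and fixes the other $\varphi_j$. It commutes with differentiation, so $(\iota R-R)'=\lambda_iu_i'$. By Liouville's theorem $\Phi$ is not an elementary function \cite{Rosenlicht}. Hence $\lambda_i=0$.

Next we construct one target for which the functions \eqref{eq:features} are algebraically independent, adding the hidden neurons one at a time, layer by layer. Let $\bbF_0$ be the field generated over $\R$ by the functions constructed so far, and let $T$ be its transcendence degree. Let $u$ be the first output of the preceding layer, or the first input coordinate if the new neuron lies in the first hidden layer. As $u$ is not constant, the $2T+2$ functions $\sigma(\omega_iu)$, $\sigma'(\omega_iu)$, $1\le i\le T+1$, are algebraically independent over $\R$. They thus have transcendence degree at least $T+2$ over $\bbF_0$. So one of the $T+1$ pairs is algebraically independent over $\bbF_0$, and we give the new neuron the corresponding pre-activation $\omega_iu$.

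For each $j$, consider the Gram determinant in $L^2([0,1]^{\ell_0})$ of the monomials of degree at most $j$ in the functions \eqref{eq:features}. It is analytic in the parameters of the target, and we have just shown that it is not identically zero. The zero sets of these determinants, together with the hyperplanes on which a weight vanishes, form a null set.
\end{proof}

\subsection{Decoupling of the surplus neurons}
\label{subsec:decoupling}

\begin{setting}\label{setting}
Let $\sigma$ be analytic and not a polynomial, let $\cT$ be the realization of a non-degenerate target, and assume $q_k=\ell_k-\ell^*_k\ge2$ for $1\le k<L$. Put $q_L=\ell_L=1$, $K_0=1$, $K_k=q_1\cdots q_k$, and $K=K_{L-1}$. Split the pre-activations in the $k$-th hidden layer of the trained network into $z^k\in\R^{\ell^*_k}$ and $y^k\in\R^{q_k}$. Write its recursion, with $u^k=\sigma(y^k)-\sigma(b_k)$ and $H_L=W_L$, in the form
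\begin{equation}\label{eq:blocks}
\begin{aligned}
y^1&=b_1+W_1x,\qquad\qquad z^1=(W_1^*+D_1)x+b_1^*+d_1,\\
y^{k+1}&=b_{k+1}+W_{k+1}u^k+G_{k+1}\sigma(z^k)&&(1\le k\le L-2),\\
z^{k+1}&=(W^*_{k+1}+D_{k+1})\sigma(z^k)+b^*_{k+1}+d_{k+1}+H_{k+1}u^k&&(1\le k\le L-1),
\end{aligned}
\end{equation}
so that $\cN_\theta(x)=z^L$. Let $\Gamma$ be the collection of $D_1,\dots,D_L$, $d_1,\dots,d_L$, $G_2,\dots,G_{L-1}$, and $H_2,\dots,H_{L-1}$.
\end{setting}

The passage from $\theta$ to $(b_1,\dots,b_{L-1},W_1,\dots,W_L,\Gamma)$ consists of a translation and a triangular analytic change of the biases. It is therefore an analytic diffeomorphism.

We now replace the outputs $\sigma(z^k)$ by free variables $h=(h^1,\dots,h^{L-1})$, $h^k\in\R^{\ell_k^*}$. With $\tilde u^k=\sigma(\tilde y^k)-\sigma(b_k)$ and the same ranges of $k$ as in \eqref{eq:blocks}, define functions of $(\theta,x,h)$ by
\begin{equation}\label{eq:free}
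\begin{aligned}
\tilde y^1&=b_1+W_1x,&\qquad\tilde y^{k+1}&=b_{k+1}+W_{k+1}\tilde u^k+G_{k+1}h^k,\\
R^1&=D_1x+d_1,&R^{k+1}&=D_{k+1}h^k+d_{k+1}+H_{k+1}\tilde u^k.
\end{aligned}
\end{equation}
The next result says that the residual controls each $R^k$ separately, for all values of the free variables.

\begin{prop}\label{prop:decoupling}
Assume Setting~\ref{setting} and let $\theta^*$ be a point with $W_1=0$ and $\Gamma=0$. Let $I\subseteq\cO$ be generated by the germs $\theta\mapsto\cN_\theta(x)-\cT(x)$, $x\in\R^{\ell_0}$. Let $J\subseteq\cO$ be generated by the components of $R^k(\cdot,x,h)$ for all $k$, $x$, and $h$. Then $I=J$.
\end{prop}

\begin{proof}
At $\theta^*$ we have $\tilde y^k=b_k$ and $R^k=0$ for all $(x,h)$. Hence $J\subseteq\fm$ and, by the chain rule, every Taylor coefficient of $R^k(\cdot,x,h)$ at $\theta^*$ is a polynomial in $(x,h)$.

Fix $x$, evaluate \eqref{eq:free} at $h^k=h^k(x)$, and put $Z^k=z^k-z^k_*(x)$. We claim that, componentwise,
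\begin{equation}\label{eq:congruence}
Z^k\in J,\qquad y^k-\tilde y^k\in\fm J,\qquad Z^{k+1}\equiv W^*_{k+1}\diag(s^k(x))Z^k+R^{k+1}\pmod{\fm J}
\end{equation}
for $1\le k<L$. The first two assertions hold for $k=1$, since $Z^1=R^1$ and $y^1=\tilde y^1$. Suppose that they hold for $k$. Then $u^k-\tilde u^k\in\fm J$ and $\sigma(z^k)-h^k\equiv\diag(s^k(x))Z^k$ modulo $\fm J$. Moreover,
\begin{align*}
y^{k+1}-\tilde y^{k+1}&=W_{k+1}(u^k-\tilde u^k)+G_{k+1}(\sigma(z^k)-h^k)\qquad\text{if }k\le L-2,\\
Z^{k+1}&=(W^*_{k+1}+D_{k+1})(\sigma(z^k)-h^k)+H_{k+1}(u^k-\tilde u^k)+R^{k+1}.
\end{align*}
The entries of $G_{k+1}$ and $D_{k+1}$ lie in $\fm$, so \eqref{eq:congruence} follows by induction.

Define polynomials in the variables $s=(s^1,\dots,s^{L-1})$ by
\[
B^L=1,\qquad B^k=\diag(s^k)(W^*_{k+1})^{\top}B^{k+1}.
\]
Then \eqref{eq:congruence} gives $I\subseteq J$ and
\begin{equation}\label{eq:backprop}
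\textstyle\cN_\theta(x)-\cT(x)=Z^L\equiv\sum_{k=1}^L\sum_iB^k_i(s(x))\,R^k_i(\theta,x,h(x))\pmod{\fm J}.
\end{equation}
The polynomials $B^k_i$ are linearly independent over $\R$. Indeed, since the target has no vanishing weight, downward induction shows that for $k<L$ the polynomial $B^k_i$ is the product of $s^k_i$ and a non-zero homogeneous polynomial of degree $L-k-1$ in $s^{k+1},\dots,s^{L-1}$.

Let $\lambda$ be a linear functional on $J$ which vanishes on $I+\fm J$. By Lemma~\ref{lem:ideal}\ref{id:2}, each $P^k_i(x,h)=\lambda(R^k_i(\cdot,x,h))$ is a polynomial. Applying $\lambda$ to \eqref{eq:backprop} gives $\sum_{k,i}B^k_i(s(x))P^k_i(x,h(x))=0$ for all $x$. By non-degeneracy, $\sum_{k,i}B_i^k(s)P_i^k(x,h)$ is the zero polynomial. Hence all $P_i^k$ vanish, and so $\lambda=0$. Thus $J=I+\fm J$, and Lemma~\ref{lem:ideal}\ref{id:1} gives $J=I$.
\end{proof}

\subsection{DNNs with a zero of high order}
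\label{subsec:tower}

We begin with a single layer.

\begin{lemma}\label{lem:layer}
Let $\sigma$ be analytic and not a polynomial, and let $q\ge2$. Then there are $b^\circ\in\R^q$ and $w^\circ\in(0,\infty)^q$ such that the following holds for all $(b,w)$ near $(b^\circ,w^\circ)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item\label{la:1} There is a basis $a^1,\dots,a^q$ of $\R^q$, analytic in $(b,w)$, such that for $1\le j\le q$
\[
\spro{a^j,\sigma(b+tw)-\sigma(b)}=t^j+O(t^{q+1}).
\]
We write $a=a^q$.
\item\label{la:2} For $e\in\R^q\setminus\{0\}$ the function $t\mapsto\sum_ia_ie_i\sigma'(b_i+tw_i)$ has order at most $q-1$, with equality only if $e\in\R w$.
\item\label{la:3} If $(b,w)=(b^\circ,w^\circ)$ and $e\in\R^q\setminus\{0\}$, then $t\mapsto\spro{a,\sigma(b+te)-\sigma(b)}$ has order at most $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
No derivative of $\sigma$ vanishes identically, so there is a real number at which all derivatives of $\sigma$ are non-zero. Let all components of $b^\circ$ be equal to this number, and let $w_i^\circ=\lambda^i$ with a large $\lambda$. At $(b^\circ,w^\circ)$ the matrix $(\sigma^{(j)}(b_i)w_i^j/j!)_{1\le i,j\le q}$ is a Vandermonde matrix with rescaled rows and columns. It is thus invertible near this point, which proves \ref{la:1}.

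At $(b^\circ,w^\circ)$, the number $a_i$ is a fixed non-zero multiple of $[w_i\prod_{j\ne i}(w_i-w_j)]^{-1}$. In particular, all $a_i$ are non-zero. By Vandermonde's determinant again, the map which sends $e$ to the Taylor coefficients of degrees $0,\dots,q-1$ of the function in \ref{la:2} is bijective at $(b^\circ,w^\circ)$, and hence nearby. By \ref{la:1}, for $e=w$ that function is $qt^{q-1}+O(t^q)$. This proves \ref{la:2}.

The formula for $a_i$ gives $\abs{a_{i+1}/a_i}=\lambda^{-i}(1+o(1))$ as $\lambda\to\infty$. For large $\lambda$, no sum of the $a_i$ over a non-empty index set is therefore zero. If the function in \ref{la:3} had order larger than $q$, then $\sum_ia_ie_i^j=0$ for $1\le j\le q$. Group the indices according to the distinct non-zero values of the $e_i$. Vandermonde's determinant would show that the sum of the $a_i$ over each group is zero, which is impossible.
\end{proof}

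We use Lemma~\ref{lem:layer} to introduce the coordinates of the valley. Assume Setting~\ref{setting}. For $1\le k<L$ let $(b_k,w_k)$ vary near the point of Lemma~\ref{lem:layer} for $q=q_k$, with the first component of $w_1$ kept fixed. Let $a_k^j$ and $a_k$ be the associated vectors, and let $w_L\in\R$ vary near $1$. Let $\eta$ be the deviation of all these variables from their base values. Put
\begin{equation}\label{eq:coordinates}
W_1=w_1v^\top+\Xi,\qquad W_{k+1}=w_{k+1}a_k^\top+\sum_{j=1}^{q_k-1}\zeta_{k,j}(a_k^j)^\top\qquad(1\le k<L).
\end{equation}
Here $v\in\R^{\ell_0}$, $\Xi\in\R^{q_1\times\ell_0}$, and $\zeta_{k,j}\in\R^{q_{k+1}}$. We require that the first row of $\Xi$ and the first component of each $\zeta_{1,j}$ vanish. Put $\xi=(\Xi,\zeta,\Gamma)$, and let $\theta^*$ be the point with $(\eta,v,\xi)=0$.

\begin{lemma}\label{lem:chart}
The variables $(\eta,v,\xi)$ are local analytic coordinates at $\theta^*$.
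\end{lemma}

\begin{proof}
The first row of $W_2$ is $\lambda a_1^\top$, where $\lambda\ne0$ is the first component of $w_2$. We show that $(\lambda,w_1)\mapsto\lambda a_1$ is a local diffeomorphism for fixed $b_1$. Both spaces have dimension $q_1$. Suppose that the derivative vanishes in a direction $(\dot\lambda,\dot w)$. Differentiating the identity $\spro{\lambda a_1,\sigma(b_1+tw_1)-\sigma(b_1)}=\lambda t^{q_1}+O(t^{q_1+1})$ gives
\[
\textstyle\lambda t\sum_ia_{1,i}\dot w_i\,\sigma'(b_{1,i}+tw_{1,i})=\dot\lambda t^{q_1}+O(t^{q_1+1}).
\]
Lemma~\ref{lem:layer}\ref{la:2} gives $\dot w\in\R w_1$. The first component of $\dot w$ is zero, so $\dot w=0$ and $\dot\lambda=0$.

Thus $w_1$ is an analytic function of $b_1$ and the first row of $W_2$. Since $a_k^1,\dots,a_k^{q_k}$ is a basis, \eqref{eq:coordinates} can then be solved uniquely and analytically for $(v,\Xi)$ and, successively in $k$, for $w_{k+1}$ and the $\zeta_{k,j}$.
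\end{proof}

For $\chi\in\R^{q_1}$ with vanishing first component, consider the surplus neurons alone, with a scalar input $t$:
\begin{equation}\label{eq:tower}
\begin{gathered}
Y^1(t)=b_1+t(w_1+\chi),\qquad U^k(t)=\sigma(Y^k(t))-\sigma(b_k),\\
\textstyle Y^{k+1}(t)=b_{k+1}+W_{k+1}U^k(t),\qquad W_LU^{L-1}(t)=\sum_{j\ge1}\tau_j(\eta,\chi,\zeta)\,t^j.
\end{gathered}
\end{equation}
Put $f_k(t)=\spro{a_k,\sigma(b_k+tw_k)-\sigma(b_k)}$, $\phi_k=f_k\circ\dots\circ f_1$, and $\psi_k=f_{L-1}\circ\dots\circ f_{k+1}$, where $\phi_0$ and $\psi_{L-1}$ are the identity. Then $\phi_k$ has order $K_k$ and $\psi_k$ has order $K/K_k$. For $\chi=0$ and $\zeta=0$ we have
\begin{equation}\label{eq:composition}
Y^k(t)=b_k+\phi_{k-1}(t)w_k,\qquad W_LU^{L-1}(t)=w_L\phi_{L-1}(t)=w_Lt^K+O(t^{K+1}).
\end{equation}
The next result shows that perturbations in different layers cannot cancel to first order. The reason is that their orders have different divisibility properties.

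\begin{prop}\label{prop:tower}
For all $(\eta,\chi,\zeta)$ near $0$ it holds that $\abs{\tau_K}\ge\frac12$ and
\begin{equation}\label{eq:immersion}
\norm\chi+\norm\zeta\le C\sum_{j\le K-1}\abs{\tau_j},\qquad\quad
\norm\zeta\le C\sum_{j\le K-2}\abs{\tau_j}+C(\norm\chi+\norm\zeta)^2.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:composition} we have $\tau_K(0)=1$, and $\tau_j(\eta,0,0)=0$ for $j<K$. Fix $\eta$. The derivative of $W_LU^{L-1}(t)$ at $(\chi,\zeta)=0$ in a direction $(\chi,\zeta)$ is a sum of one term for $\chi$ and one term for each $\zeta_{k,j}$. We compute the order of each term whose vector is non-zero.

If $\zeta=0$, the output as a function of $Y^k$ is $w_L\psi_k(\spro{a_k,\sigma(Y^k)-\sigma(b_k)})$. A variation $g(t)e$ of $Y^k$, with $e\ne0$, therefore changes the output to first order by
\begin{equation}\label{eq:variation}
\textstyle w_L\,\psi_k'(\phi_k(t))\,\bigl[\sum_la_{k,l}\,e_l\,\sigma'(b_{k,l}+\phi_{k-1}(t)w_{k,l})\bigr]\,g(t).
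\end{equation}
By Lemma~\ref{lem:layer}\ref{la:2}, the factor in front of $g(t)$ has order $K-K_k+iK_{k-1}$ for some $0\le i\le q_k-1$, and $i\le q_k-2$ unless $e\in\R w_k$.

For $\chi$ we use \eqref{eq:variation} in layer $1$ with $g(t)=t$. Since $\chi\notin\R w_1$, the order lies in $\{K-K_1+1,\dots,K-1\}$.

For $\zeta_{k,j}$ with $k\le L-2$ we use \eqref{eq:variation} in layer $k+1$ with $g=\spro{a_k^j,U^k}$, which has order $jK_{k-1}$. The term has order
\[
K-K_{k+1}+iK_k+jK_{k-1}\qquad\text{for some }0\le i\le q_{k+1}-1.
\]
For $k=L-1$ the term is $\zeta_{k,j}\spro{a_k^j,U^k}$, of order $jK_{k-1}$. In both cases the order is congruent to $jK_{k-1}$ modulo $K_k$, where $1\le j<q_k$. So it is divisible by $K_{k-1}$ but not by $K_k$, and it determines the pair $(k,j)$.

These orders are at most $K-K_1$. For $k\ge2$ they are at most $K-K_{k-1}$. For $k=1$ and $L\ge3$ we have $\zeta_{1,j}\notin\R w_2$, so $i\le q_2-2$ and the order is less than $K-K_1$. For $k=1$ and $L=2$ the numbers $\zeta_{1,j}$ are zero by definition.

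Thus all non-zero terms have different orders, and these are smaller than $K$. Hence the derivative of $(\tau_j)_{j\le K-1}$ with respect to $(\chi,\zeta)$ at $(\eta,0,0)$ is injective. At the same point, the derivative of $(\tau_j)_{j\le K-K_1}$ vanishes with respect to $\chi$ and is injective with respect to $\zeta$. These derivatives are continuous in $\eta$, and $K_1\ge2$. Taylor's formula now gives \eqref{eq:immersion}.
\end{proof}

\subsection{Valleys of the training loss}

We now combine Lemma~\ref{lem:data} with Propositions~\ref{prop:decoupling} and~\ref{prop:tower}.

\begin{theorem}\label{thm:valley}
Assume Setting~\ref{setting} and let $M\ge\fd$. Then for all $(x_1,\dots,x_M)$ outside a closed null set the loss \eqref{eq:loss} has a valley of order $K$ at the point $\theta^*$ of Lemma~\ref{lem:chart}.
\end{theorem}

\begin{proof}
The loss is analytic and non-negative. If $\xi=0$, then $\cN_\theta(x)-\cT(x)=w_L\phi_{L-1}(\spro{v,x})$ by \eqref{eq:blocks} and \eqref{eq:composition}. This proves \ref{V1}.

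Choose the inputs outside the null set which Lemma~\ref{lem:data} provides for $F(\theta,x)=\cN_\theta(x)-\cT(x)$. By Proposition~\ref{prop:decoupling} and Lemma~\ref{lem:ideal}\ref{id:3}, the Taylor coefficients of the $R^k$ with respect to $(x,h)$ lie in $I$. Hence, in a neighborhood of $\theta^*$,
\begin{equation}\label{eq:control}
\norm{\partial_{(x,h)}^{\mathbf j}R^k(\theta,0,0)}\le C\sqrt{\cL(\theta)}\qquad\text{for all $k$ and all multi-indices $\mathbf j$ with $\abs{\mathbf j}\le K$.}
\end{equation}

Let $\theta\in\cC$, where $\delta$ is small. Let $x$ be a unit vector with $\spro{v,x}\ge r/2$, and put $\chi=\Xi x/\spro{v,x}$. Then $\norm\chi\le2\delta$ and $W_1x=\spro{v,x}(w_1+\chi)$. Comparing \eqref{eq:free} with \eqref{eq:tower}, we find
\[
\textstyle R^L(\theta,tx,0)=d_L+\sum_{j\ge1}\tau_j(\eta,\chi,\zeta)\spro{v,x}^jt^j.
\]
So \eqref{eq:control} gives
\begin{equation}\label{eq:tau}
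r^j\abs{\tau_j(\eta,\chi,\zeta)}\le C\sqrt{\cL(\theta)}\qquad(1\le j\le K).
\end{equation}
Since $\abs{\tau_K}\ge\frac12$, the case $j=K$ is \ref{V2}.

For \ref{V3}, assume in addition that $\cL(\theta)\le\Lambda r^{2K}$. We bound the parts of $\xi$ in turn. The constants may depend on $\Lambda$, but the required smallness of $\delta$ does not.

\emph{The variables $\Xi$ and $\zeta$.} By \eqref{eq:tau} we have $\abs{\tau_j}\le Cr^{K-j}$. The first bound in \eqref{eq:immersion} gives $\norm\chi+\norm\zeta\le Cr$, and the second one then gives $\norm\zeta\le Cr^2$. Moreover, $\norm{\Xi x}\le r\norm\chi\le Cr^2$ for all unit vectors $x$ with $\spro{v,x}\ge r/2$. Hence $\norm\Xi\le Cr^2$.

\emph{The variables $D_k$ and $d_k$.} At $(x,h)=0$ the value of $R^k$ is $d_k$. Its derivative with respect to $h^{k-1}$, or with respect to $x$ if $k=1$, is $D_k$. So \eqref{eq:control} gives $\norm{D_k}+\norm{d_k}\le Cr^K\le Cr^2$.

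\emph{The variables $G_{k+1}$ for $1\le k\le L-2$.} Let the $i$-th column of $G_{k+1}$ be $\lambda e$, where $\norm e=1$ and $0\le\lambda\le1$. In \eqref{eq:free} put $x=0$ and $h^k_i=t$, and let all other components of $h$ vanish. Then $\tilde y^{k+1}=b_{k+1}+t\lambda e$. Hence
\[
\textstyle R^L=d_L+\sum_{j\ge1}\tilde\tau_j(\eta,\zeta,e)\lambda^jt^j
\]
with continuous functions $\tilde\tau_j$. For $(\eta,\zeta)=0$ we have
\[
\textstyle\sum_j\tilde\tau_jt^j=\psi_{k+1}\bigl(\spro{a_{k+1},\sigma(b_{k+1}+te)-\sigma(b_{k+1})}\bigr).
\]
By Lemma~\ref{lem:layer}\ref{la:3} this function has order at most $q_{k+1}K/K_{k+1}=K/K_k$. By compactness of the unit sphere, $\max_{j\le K/K_k}\abs{\tilde\tau_j}\ge c$ for all $e$ and all small $(\eta,\zeta)$. Now \eqref{eq:control} gives $\lambda^{K/K_k}\le Cr^K$, that is, $\lambda\le Cr^{K_k}\le Cr^2$.

\emph{The variables $H_{k+1}$ for $1\le k\le L-2$.} Take $x=v/r$. Then
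\[
R^{k+1}(\theta,tx,0)=d_{k+1}+H_{k+1}U^k(rt).
\]
For $(\eta,\chi,\zeta)=0$ the functions $\spro{a_k^j,U^k}$, $1\le j\le q_k$, have the distinct orders $jK_{k-1}\le K_k$. So the Taylor coefficients of $U^k$ of degrees $1,\dots,K_k$ span $\R^{q_k}$. By continuity they do so uniformly for all small $(\eta,\chi,\zeta)$. Now \eqref{eq:control} gives $r^{K_k}\norm{H_{k+1}}\le Cr^K$. Since $K-K_k\ge K_k\ge2$, we obtain $\norm{H_{k+1}}\le Cr^2$.

Altogether $\norm\xi\le Cr^2$, which is \ref{V3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Softplus and GELU are analytic and are not polynomials. The target is non-degenerate, by Lemma~\ref{lem:target} in case~\ref{case:a} and by definition in case~\ref{case:b}. So Setting~\ref{setting} applies, and the assertion follows from Theorems~\ref{thm:valley} and~\ref{thm:dynamics}.
\end{proof}

\section{Exact convergence orders for specific GD optimization methods}
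\label{sec:optimizers}

In this section we verify that Theorem~\ref{thm:main} applies to the optimizers \ref{opt:first}--\ref{opt:last}. Their UGD representations are taken from \cite[Section~4]{IJ}. It remains to check the uniform bounds in Definition~\ref{def:UGD}.

\subsection{Admissibility of the optimizers}

\begin{lemma}\label{lem:optimizers}
Let $\cL\in C^2(\R^\fd,\R)$, $\nu\in(0,1]$, and $0<\inf_n\gamma_nn^\nu\le\sup_n\gamma_nn^\nu<\infty$. Consider one of the optimizers \ref{opt:first}--\ref{opt:last}, as formulated in \cite[Section~4]{IJ}, with learning rates $\gamma_n$, momentum factor $\alpha\in[0,1)$, and, for the adaptive methods, regularizer $\eps>0$. Let all moment variables start at zero, except that for Adan they start at step one with $g_0=\nabla\cL(\Theta_0)$ and its componentwise square. Then the optimizer is an admissible UGD method.
\end{lemma}

\begin{proof}
Let $\cK$ be bounded and let $\Theta_0,\dots,\Theta_{n-1}\in\cK$. Then $g_0,\dots,g_{n-1}$ are bounded by a constant which depends only on $\cK$ and $\cL$. All bounds below are independent of $n$ and $\Theta_0$.

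For the methods in \ref{opt:first}, $\bbA_n$ is $\gamma_nn^\nu$ times the identity and $p_n=1$. For standard GD and momentum we have $\mu_n=0$. For NAG we have
\[
\mu_n=n^\nu\bigl[\nabla\cL(\Theta_{n-1}-\alpha\gamma_n\m_{n-1})-g_{n-1}\bigr].
\]
The vector $\gamma_n\m_{n-1}$ is zero for $n=1$ and equals $(\gamma_n/\gamma_{n-1})(\Theta_{n-2}-\Theta_{n-1})$ otherwise. So it is bounded, and local Lipschitz continuity of $\nabla\cL$ gives $\norm{\mu_n}\le C\norm{\m_{n-1}}$.

For the adaptive methods the moment variables up to step $n$ are bounded. Indeed, they are formed by convex combinations or maxima of bounded quantities, except for the second moment of Yogi, which satisfies $\abs{\bbM^i_j}\le\max\{\abs{\bbM^i_{j-1}},2\abs{g^i_{j-1}}^2\}$. The bias correction factors lie between two positive constants, and $\eps>0$. Hence $\bbA_n$ is diagonal, with diagonal entries between two positive constants. For the methods in \ref{opt:second} we have $p_n=1$ and $\mu_n=0$. For Nadam and Nadamax we have $p_n\in[0,1]$ and $\mu_n=0$. For Adan we have $p_n=1$, $\mu_1=\frac{\alpha}{1-\alpha}g_0$, and, for $n\ge2$,
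\[
\norm{\mu_n}=\alpha n^\nu\norm{g_{n-1}-g_{n-2}}\le Cn^\nu\norm{\Theta_{n-1}-\Theta_{n-2}}\le C\norm{\m_{n-1}}.\qedhere
\]
\end{proof}

\subsection{Adaptive moment estimation (Adam)}

\begin{proof}[Proof of Corollary~\ref{cor:Adam}]
Lemma~\ref{lem:optimizers} and Theorem~\ref{thm:main} give a non-empty open set of initial values for which the trajectory converges to a zero of $\cL$ and satisfies \eqref{eq:rates}. Since $t_n\to\infty$, a point $\vartheta$ as in \eqref{eq:IJ} must be the limit of the trajectory. Thus \eqref{eq:IJ} and \eqref{eq:rates} imply $C^{-\rho}t_n^{-\rho/(2K-2)}\le\rho\,t_n^{-1}$ for all $n\in\N$, which forces $\rho\ge2K-2$. Finally, $K\ge2^{L-1}$, because each of its $L-1$ factors is at least two.
\end{proof}

\end{document}
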